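# Fourier Amplitude Mixing Is Filtering Plus Gaussian Noise: Consequences for Shift-Aware Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier amplitude mixing keeps the phases of an image and blends its amplitudes with those of a partner image. Sharpness & Shift-Aware Contrastive Learning uses it to reduce the shift between augmented positives and true same-class positives. We ask what the mixed image inherits from its partner, and whether any choice of partner makes the shift vanish. For large images with dependent, non-Gaussian pixels, we prove that mixing is equivalent to a linear filter, with a universal gain factor $\pi/4$, followed by independent Gaussian noise. The equivalence holds in Wasserstein distance on windows containing any vanishing fraction of the pixels, and this range is optimal. For stationary textures, a convolutional encoder with global pooling therefore sees only the power spectrum of the partner. We deduce that no partner rule, even one that knows the labels, closes the shift for all such encoders unless the classes consist of Gaussian textures. We also determine exactly when two mixed views behave as independent samples given their class.

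## 1. Introduction

Contrastive methods such as SimCLR [3] align the features of an image with those of its augmentations. Their theory is simplest when the positive example is an independent sample from the anchor's class [4]. Tran et al. [1] measured the difference between these two kinds of positives by a *shift* term in a bound on the downstream loss.

To reduce this term, their method SSA-CLR applies the amplitude mixing of Xu et al. [2], taking as partner the nearest neighbor of each view in feature space. The rationale is that phases carry the foreground and amplitudes carry the background. A partner from the same class should then move the view towards other members of that class. On CIFAR-10, the reported shift falls from 0.856 to 0.848.

Is this change small because the partners are imperfect, or because of the operation itself? To decide, we need to know what a mixed image looks like to the encoder. This is not obvious, because mixing is nonlinear and discontinuous, and every output pixel depends on every input pixel.

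Our contributions are the following.

- We prove that amplitude mixing is equivalent to filtering and adding independent Gaussian noise, on windows of $o(n)$ out of $n$ pixels (Theorem 1). The images may be dependent across pixels, non-Gaussian and non-stationary. We need only two moments and no rate of decay of dependence. The statement fails for windows of size $\delta n$, for every $\delta>0$ (Theorem 2).
- We compute the limiting features of a mixed image for convolutional encoders of any depth (Theorem 3).
- For a class of non-Gaussian textures, we show that one fixed encoder has shift bounded away from zero under all partner rules (Theorem 4).
- We characterize when mixing removes the dependence of the positive on its anchor (Theorem 5). A full amplitude swap does so exactly when the textures in each class differ by zero-phase filters. Partial mixing does so only when each class is a single texture.

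The results are asymptotic in the image size, and we report no experiments.

## 2. Related Works

### 2.1. Self-Supervised Learning

Downstream guarantees usually assume conditionally independent positives [4] or a well-connected augmentation graph [5, 6]. When augmentations of different images do not overlap, the encoder class must be taken into account [7]. Amplitude mixing is such a case, since it never changes the phases. Content–style identifiability [8] treats everything preserved by the augmentation as content. We determine how much of this a convolutional encoder can see.

Torralba and Weiss [9] derive optimal encoders for stationary images under crops, jitter and blur. Fourier augmentations are studied empirically in [10], and Ricci et al. [11] transplant amplitudes between textures in their experiments. We know of no earlier limit theorem for the positives produced by amplitude mixing.

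### 2.2. Phase Dominance and Gaussian Equivalence

The visual dominance of phase is classical in signal processing [12] and crystallography [13]. Ni and Huo [14] and Lattman and DeRosier [15] explain it by viewing an amplitude change as a convolution with a kernel peaked at the origin. The small off-peak entries of that kernel together produce a distortion of order one. Our subject is the joint law of this distortion and the image.

For Gaussian inputs, splitting a nonlinearity into a gain and an uncorrelated residual is the Bussgang decomposition [16]. The constant $\pi/4$ comes from that calculation and is not new. A gain-plus-Gaussian-noise model is also standard for nonlinear multicarrier channels with independent symbols [17]. Individual Fourier coefficients of stationary processes are asymptotically Gaussian [18], but that alone does not describe an inverse transform involving all of them.

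The closest rigorous results are universality theorems for iterative algorithms with Fourier-like matrices. Dudeja, Lu and Sen [19] treat randomly signed matrices. Gorini et al. [20] treat deterministic matrices with polynomial nonlinearities. Both allow any fixed number of iterations, start from a constant or i.i.d. Gaussian vector, and describe the empirical law of single coordinates. We treat one round trip through the Fourier transform, but for dependent inputs with two moments, a discontinuous nonlinearity, and the joint law of up to $o(n)$ coordinates.

Our proof uses the second-order Poincaré method of Chatterjee [21] (see also [22]) and an inequality of Bołbotowski and Bouchitté [23].

## 3. Problem Formulation and Notions

**Amplitude mixing.** An image is a real function on $G=\mathbb Z_L^2$. We set $n=L^2$ and take all limits as $L\to\infty$. With $e_k(t)=e^{2\pi i k\cdot t/L}$, the Fourier transform is $\hat x_k=n^{-1/2}\sum_t x_t\overline{e_k(t)}$. We write $m*x$ for the image with coefficients $m_k\hat x_k$, and $\langle\cdot\rangle$ for the average over $k\in G$.

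Let $\operatorname{ph}(z)=z/|z|$ and $\operatorname{ph}(0)=1$. For $\beta\in[0,1]$, the mixed image $M_\beta(x,y)$ has coefficients
$$\big((1-\beta)|\hat x_k|+\beta|\hat y_k|\big)\operatorname{ph}(\hat x_k).$$
Thus $M_\beta(x,y)=(1-\beta)x+\beta M_1(x,y)$. SSA-CLR draws $\beta$ uniformly from $(0,\alpha)$.

**Random images.** For a random image, or a tuple of them, put $\|X\|_*^2=\mathbb E|X|^2/n$. The *amplitude profile* of an image is $a_X(k)=(\mathbb E|\hat X_k|^2)^{1/2}$. Parseval's identity gives
$$\langle (a_X-a_{X'})^2\rangle\le\|X-X'\|_*^2. \tag{1}$$

Consider a sequence of random images $X$, one for each $L$.

- It is *local* if, for some $R$ independent of $L$, each $X_t$ is a centered $C^2$ function of $(Z_s)_{\operatorname{dist}(s,t)\le R}$ with first and second partial derivatives bounded by $R$. Here $Z$ is a field of i.i.d. standard Gaussian *seeds* on $G$. The function may depend on $t$ and $L$.
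- It is *almost local* if, for every $\varepsilon>0$, it can be coupled with a local $X'$ so that $\limsup\|X-X'\|_*\le\varepsilon$.
- It is *nondegenerate* if $\lim_{\delta\to0}\limsup_L\langle \mathbf 1\{a_X<\delta\}\rangle=0$.

**Textures.** A *texture* $P$ is the law of a centered, finite-variance field $X_t=\gamma((Z_{t+s})_{s\in\mathbb Z^2})$ on $\mathbb Z^2$ whose spectral density $a_P^2$ is positive almost everywhere. The function $\gamma$ is only required to be measurable. Examples include arbitrary i.i.d. pixels of finite positive variance, and centered dead-leaves and shot-noise images with bounded grains.

The $L\times L$ crops of a texture are almost local and nondegenerate (Lemma 1). Pasting finitely many textures along arbitrary masks also gives an almost local image. The *whitened texture* $\tilde P$ is the law of $a_P^{-1}*X$, where filters on $\mathbb Z^2$ are defined as $L^2$ limits.

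**Window distance.** For a nonempty $\Lambda\subset G$ and tuples of random images $A,B$, let
$$D_\Lambda(A,B)^2=\frac1n\sum_{v\in G}\frac{\mathsf W_2^2(A|_{v+\Lambda},\,B|_{v+\Lambda})}{|\Lambda|},$$
where $\mathsf W_2$ is the Wasserstein distance between laws. This is the transport cost per pixel on a randomly placed window. It satisfies the triangle inequality, and $D_\Lambda(A,B)\le\|A-B\|_*$ under every coupling.

**Encoders.** A *pooled encoder* is $f=g\circ F$, where $g$ is a Lipschitz map from $\mathbb R^q$ to a unit sphere and
$$F(x)=\frac1n\sum_{v\in G}F_v(x|_{v+\Lambda}),\qquad |F_v(y)-F_v(y')|\le \frac{C|y-y'|}{\sqrt{|\Lambda|}},\qquad |\Lambda|=o(n).$$
Here $g,q,C$ do not depend on $L$. This covers convolutional networks of any fixed depth with Lipschitz activations, global average pooling and a Lipschitz normalized head. The dependence on $v$ allows strides and padding.

We call $f$ a *fixed CNN* if $\Lambda$ and $F_v=F_0$ depend on neither $L$ nor $v$. In that case we write $f(P)=g(\mathbb E_PF_0)$.

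**Shift.** Class $c$ has probability $\pi_c>0$ and image law $p_c$. For a positive $x^+$ generated from an anchor $x$, the shift is
$$\mathcal L_{\rm shift}(f)=\sum_c\pi_c\,\mathbb E_{x\sim p_c}\big|\mathbb E_{p_c}f-\mathbb E[f(x^+)\mid x,c]\big|.$$
Up to a temperature factor, this is the version in the appendix of [1]. The version in its main text takes a square root of the norm, and the two vanish together.

## 4. Amplitude Mixing as Filtering Plus Gaussian Noise

We first describe one mixed image and then the distribution of positives. Throughout, $\kappa=\pi/4$. All proofs are in Appendix A.

### 4.1. Theory Development for a Pair of Images

Let $\check X=(a_Y/a_X)*X$, with the multiplier set to zero where $a_X=0$. This is the anchor filtered to have the partner's power spectrum.

**Theorem 1.** *Let $X,Y$ be independent and almost local, with $X$ nondegenerate. There is a centered Gaussian image $N$, independent of $(X,Y)$ and with $a_N=a_Y$, such that*
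$$X^\circ_\beta=(1-\beta)X+\beta\kappa\,\check X+\beta\sqrt{1-\kappa^2}\,N$$
*satisfies*
$$\sup_{\beta\in[0,1]}D_\Lambda\big((X,Y,M_\beta(X,Y)),\,(X,Y,X_\beta^\circ)\big)\to0$$
*for every sequence of windows with $|\Lambda|=o(n)$. If $X,Y$ are crops of textures, $N$ can be taken to be white Gaussian noise filtered by $a_Y$.*

The mixed image is a deterministic function of $X$ and $Y$. Nevertheless, inside the window its nonlinear part behaves as noise independent of both. Only the anchor contributes non-Gaussian structure.

The window condition cannot be weakened.

**Theorem 2.** *Let $X,Y$ be independent standard white Gaussian images, and fix $\beta\in(0,1]$ and $\delta>0$. If $|\Lambda|\ge\delta n$, then for every centered $N$ independent of $X$ with $a_N=1$,*
$$\liminf D_\Lambda\big((X,M_\beta(X,Y)),\,(X,X^\circ_\beta)\big)>0.$$

For textures $P,Q$, define $P\star_\beta Q$ as the law of
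$$\big((1-\beta)a_P+\beta\kappa a_Q\big)*\tilde X+\beta\sqrt{1-\kappa^2}\,a_Q*Z,$$
where $\tilde X\sim\tilde P$ and $Z$ is independent white Gaussian noise. It is again a texture, with spectral density
$$a_+^2=(1-\beta)^2a_P^2+2\kappa\beta(1-\beta)a_Pa_Q+\beta^2a_Q^2. \tag{2}$$
Its whitened texture is the law of
$$r*\tilde X+\sqrt{1-r^2}*Z,\qquad r=\frac{(1-\beta)a_P+\beta\kappa a_Q}{a_+}. \tag{3}$$
For $\beta>0$ we have $\kappa\le r<1$ almost everywhere, and $r\equiv\kappa$ when $\beta=1$. In whitened coordinates, mixing is thus one step of a Gaussian diffusion.

**Theorem 3.** *Under the assumptions of Theorem 1, every pooled encoder satisfies*
$$\sup_\beta\mathbb E\big|f(M_\beta(X,Y))-f(X^\circ_\beta)\big|\to0.$$
*If $X,Y$ are crops of textures $P,Q$ and $f$ is a fixed CNN, then $f(X)\to f(P)$ and $f(M_\beta(X,Y))\to f(P\star_\beta Q)$ in probability.*

### 4.2. Theory Development for the Positive Distribution

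Now let each class be a distribution $\Pi_c$ over textures. An image from $p_c$ is a crop of a texture drawn from $\Pi_c$.

For an anchor of class $c$, the base augmentation produces a view $X^1$, and the batch supplies candidates $X^2,\dots,X^b$. We assume that these are independent crops given their textures $P_1,\dots,P_b$. The joint law of the textures does not depend on $L$ and is arbitrary, except that $P_1\sim\Pi_c$. For example, the view may be the anchor itself or an ideal positive.

The weight $\beta\in(0,1]$ is drawn independently from a fixed law. A *partner rule* is any random index $I\in\{2,\dots,b\}$, and the positive is $x^+=M_\beta(X^1,X^I)$. The rule may use the images, their textures, their labels and the encoder.

**Theorem 4.** *Suppose some $\Pi_c$ gives positive mass to non-Gaussian textures. Then there are a fixed CNN $f$ and $\delta>0$ such that*
$$\liminf_{L\to\infty}\ \inf_{\text{partner rules}}\ \mathcal L_{\rm shift}(f)\ge\delta.$$
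*Conversely, suppose all classes consist of Gaussian textures. Then $\beta=1$ with an independent same-class partner gives $\mathcal L_{\rm shift}(f)\to0$ for every fixed CNN.*

The infimum includes the nearest-neighbor rule computed with $f$ itself. The theorem also applies when the base augmentation is ideal, in which case the Fourier step creates a shift where there was none. It does not assert that training will find this particular $f$.

Theorem 4 comes from a mismatch between mixed and clean images. Since SSA-CLR mixes both views, one might accept this mismatch and ask only that the positive forget its anchor. Let $x^+=M_\beta(x,y)$ with $y\sim p_c$ independent of $x$, and define
$$\mathcal L^\circ_{\rm shift}(f)=\sum_c\pi_c\,\mathbb E_{x\sim p_c}\big|\mathbb E[f(x^+)\mid c]-\mathbb E[f(x^+)\mid x,c]\big|.$$
This vanishes exactly when two independently mixed views of $x$ have uncorrelated features given the class, as ideal positives do.

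**Theorem 5.** *The property that $\mathcal L^\circ_{\rm shift}(f)\to0$ for every fixed CNN is characterized as follows.*

1. *If $\beta=1$ almost surely, it holds if and only if $\tilde P$ is almost surely constant under each $\Pi_c$. It then also holds with an independent partner drawn from the whole data distribution.*
2. *If $\mathbb P(\beta<1)>0$, it holds if and only if each $\Pi_c$ is a point mass.*

### 4.3. Exploiting the Theories in Practice

**Foreground and background.** For textures, the quantity that mixing exchanges is the power spectrum. The whitened texture is retained, with a gain of at least $\pi/4$ at every frequency by (3). This holds for every partner, which is consistent with the observation in [1] that a wrong-class partner leaves the anchor recognizable.

**The weight matters more than the partner's label.** Suppose the textures in each class share one whitened texture, and different classes have different ones. By Theorem 5, a full swap with a random partner removes the dependence on the anchor without using labels. By (3), the class remains identifiable. Partial mixing retains the anchor's spectrum. At the default $\alpha=0.2$ of SSA-CLR, a partner with the same spectrum gives $r>0.99$, so the whitened texture barely changes.

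**An equivalent training loss.** A fixed batch has finitely many pairs, so Theorem 3 applies under any partner rule. Suppose $\theta$ ranges over a fixed compact set and $|f_\theta(x)-f_{\theta'}(x)|\le C|\theta-\theta'|(1+|x|/\sqrt n)$. A finite net then makes the convergence uniform in $\theta$. Hence replacing $M_\beta$ by $X_\beta^\circ$ changes the batch InfoNCE loss, and its sharpness-aware maximum, by $o(1)$ in probability.

**Steep spectra.** For a positive even multiplier $m$, we have $M_\beta(m*x,m*y)=m*M_\beta(x,y)$. Theorem 1 therefore also covers images that become almost local and nondegenerate after a common prewhitening, with distances measured after that filter.

## 5. Conclusions

On windows that are small relative to the image, amplitude mixing filters the anchor and adds Gaussian noise. It can remove spectral variation within a class, but it cannot transfer a partner's non-Gaussian structure to a convolutional encoder. Better partner selection therefore cannot close the shift in general.

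Our analysis concerns single-channel images and partners that are independent of the view given their textures. Overlapping crops as partners, and receptive fields comparable to the image as on CIFAR-10, remain open. Theorem 2 shows that the second case requires a different description.

# Appendix

## A. Proofs

Constants $C$ do not depend on $L$ or $\Lambda$. We use three standard facts about functions of a standard Gaussian vector $Z$, writing $D$ for the gradient in $Z$.

- The Poincaré inequality: $\operatorname{Var}A\le\mathbb E|DA|^2$.
- A centered $\ell$-Lipschitz function has $L^4$ norm at most $C\ell$.
- With $Z'$ an independent copy and $Z^u=uZ+\sqrt{1-u^2}Z'$,
$$\operatorname{Cov}(A,B)=\mathbb E\,\Gamma(A,B),\qquad \Gamma(A,B)=\int_0^1 DA(Z)\cdot DB(Z^u)\,du. \tag{4}$$

### A.1. Preliminary Lemmas

**Lemma 1.** *The crops $X$ of a texture $P$ are almost local, with approximants that are stationary on $G$. The step functions $\omega\mapsto a_X(\lfloor L\omega\rfloor)$ converge to $a_P$ in $L^2([0,1)^2)$. In particular, $X$ is nondegenerate.*

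*Proof.* Approximate $\gamma$ within $\varepsilon$ in $L^2$ by a centered smooth function $\gamma'$ of finitely many seeds, with bounded derivatives. Apply $\gamma'$ to the seeds in the crop, extended periodically. The result $X'$ is local and stationary on $G$. The periodic extension affects only $O(L)$ pixels, so $\limsup\|X-X'\|_*\le\varepsilon$.

The field generated by $\gamma'$ has a trigonometric polynomial $a'^2$ as its spectral density, and $a_{X'}(k)=a'(k/L)$ for large $L$. The triangle inequality at each frequency gives $\int(a_P-a')^2\le\varepsilon^2$. Now apply (1) and let $\varepsilon\to0$. ∎

Call nonnegative variables $\xi_L$ *asymptotically uniformly integrable* (a.u.i.) if $\lim_{T\to\infty}\limsup_L\mathbb E[\xi_L\mathbf 1\{\xi_L>T\}]=0$. Let $\zeta,\zeta'$ be independent circular complex Gaussians with $\mathbb E|\zeta|^2=\mathbb E|\zeta'|^2=1$.

**Lemma 2.** *Let $X,Y$ be independent and almost local. For uniform $k$, the variables $a_X(k)^2$ and $a_Y(k)^2$ are a.u.i. With $V_k^{\rm g}=(a_X(k)\zeta,\,a_Y(k)\zeta')$,*
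$$\big\langle \mathsf W_2^2\big((\hat X_k,\hat Y_k),V^{\rm g}_k\big)\big\rangle\to0.$$

*Proof.* By (1) and independence, it suffices to treat one local image $X$. Its profile is bounded, by the Poincaré inequality.

Each $\hat X_k$ is a normalized sum of centered variables with a fixed dependence range and bounded fourth moments. Apply the central limit theorem for such arrays along any sequence $k_L$ on which the covariance converges. It shows that, uniformly in $k$, $\hat X_k$ is within $o(1)$ in $\mathsf W_2$ of the Gaussian with the same covariance.

That covariance has eigenvalues $(a_X^2\pm|\mathbb E\hat X_k^2|)/2$. So this Gaussian is within squared distance $|\mathbb E\hat X_k^2|$ of $a_X\zeta$. Finally,
$$\mathbb E\hat X_k^2=\frac1n\sum_u c_u\overline{e_k(u)},\qquad c_u=\sum_{s+t=u}\mathbb EX_sX_t.$$
Only boundedly many values of $s-t$ contribute, and each has at most four solutions with $s+t=u$. Hence $|c_u|\le C$, and Parseval's identity gives $\langle|\mathbb E\hat X_k^2|^2\rangle\le C/n$. ∎

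**Lemma 3** ([23]). *For square-integrable random vectors,*
$$\mathsf W_2^2(A,B)\le4\sup\big\{\mathbb Eh(A)-\mathbb Eh(B):h\in C^2,\ \|\nabla^2h\|_{\rm op}\le1\big\}.$$

*Proof.* We include an argument for completeness. Under an optimal coupling, $B\in\partial u(A)$ for a closed convex function $u$. The map $m\mapsto\operatorname{prox}_u(2m)-m$ is 1-Lipschitz and is the gradient of some $h$. At $m=(A+B)/2$ it equals $\Delta=(A-B)/2$. Hence
$$h(A)-h(B)\ge\int_{-1}^1(1-|s|)|\Delta|^2ds=|\Delta|^2.$$
Take expectations and mollify $h$. ∎

The next lemma is the main estimate.

**Lemma 4.** *Let $V=(X,Y)$ with $X,Y$ independent and local. Let $\varphi:\mathbb C^2\to\mathbb C$ be smooth and compactly supported, and suppose it commutes with complex conjugation. Define the real image $W$ by*
$$\hat W_k=\psi_k(\hat V_k),\qquad \psi_k(z)=\varphi(z)-\mathbb E\varphi(\hat V_k)-\big(\mathbb E\nabla\varphi(\hat V_k)\big)z,$$
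*where $\nabla$ is the real derivative. Let $U=\mathcal AV$ be a tuple of a fixed number of images, with $\mathcal A$ linear and $\|\mathcal A\|_{\rm op}\le C$. If $N'\sim\mathcal N(0,\operatorname{Cov}W)$ is independent of $V$, then*
$$D_\Lambda\big((U,W),(U,N')\big)^2\le C\sqrt{|\Lambda|/n}.$$

*Proof.* The proof has four steps. Write $i\sim j$ if seed $j$ is an argument of pixel $V_i$. This relation has bounded degrees, so the Jacobian $J=DV$ has bounded operator norm.

**First step: derivatives.** For $A=w(V)$, we have $D^2A=J^\top\nabla^2w\,J+\sum_i\partial_iw\,D^2V_i$. Bounded degrees give, for every vector $y$,
$$|D_jA|^2\le C\sum_{i:\,i\sim j}(\partial_iw)^2,\qquad |D^2A\,y|^2\le C\|\nabla^2w\|_{\rm op}^2|y|^2+C\sum_{i\sim j}(\partial_iw)^2y_j^2. \tag{5}$$

Write $W_t=w_t(V)$, where $w_t(v)=n^{-1/2}\sum_k\psi_k(\hat v_k)e_k(t)$. By Parseval's identity,
$$|\nabla^2w_t[y,y']|\le Cn^{-1/2}\sum_k|\hat y_k||\hat y'_k|\le Cn^{-1/2}|y||y'|.$$
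Therefore $\partial_iw_t(V)$ is $Cn^{-1/2}$-Lipschitz in $Z$. It is centered, because $\mathbb E\nabla\psi_k(\hat V_k)=0$. Hence, for all $i,j,t$,
$$\|\partial_iw_t(V)\|_4^2\le C/n,\qquad\|D_jW_t\|_4^2\le C/n. \tag{6}$$

It follows that every coordinate $A=w(V)$ of $W$ satisfies
$$\|\nabla^2w\|_{\rm op}^2\le C/n,\qquad\sum_i\|\partial_iw(V)\|_4^2\le C,\qquad\sum_j\|D_jA\|_4^2\le C. \tag{7}$$
The same holds for coordinates of $U$, for which $w$ is linear with bounded norm.

**Second step: concentration of $\Gamma$.** Let $A$ be a coordinate of $U$ or $W$. The Poincaré inequality in $(Z,Z')$ bounds the variance of $DA(Z)\cdot DW_t(Z^u)$ by
$$C\,\mathbb E|D^2A(Z)\,DW_t(Z^u)|^2+C\,\mathbb E|D^2W_t(Z^u)\,DA(Z)|^2.$$
By (5), (7) and Cauchy–Schwarz, this is at most
$$\frac Cn+C\sum_{i\sim j}\Big(\|\partial_iw\|_4^2\,\|D_jW_t\|_4^2+\|\partial_iw_t\|_4^2\,\|D_jA\|_4^2\Big).$$
In each product, one factor is at most $C/n$ by (6), and the other is summable by (7). Thus
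$$\operatorname{Var}\Gamma(A,W_t)\le C/n. \tag{8}$$

**Third step: cross-covariances.** By (4),
$$\operatorname{Cov}(\hat W_k,V_i)=\int_0^1\sum_{j:\,i\sim j}\mathbb E\Big[\nabla\psi_k(\hat V_k)[D_j\hat V_k]\;D_jV_i(Z^u)\Big]du.$$
Here $|D_j\hat V_k|\le Cn^{-1/2}$ and $|D_jV_i|\le C$. These two factors depend on $Z$ only through a set of boundedly many seeds.

Condition on those seeds and on $Z'$. The remaining factor $\nabla\psi_k(\hat V_k)$ is centered, and each of its partial derivatives in $Z$ is $O(n^{-1/2})$. By the Poincaré inequality, its conditional expectation has $L^2$ norm $O(n^{-1/2})$. Hence $|\operatorname{Cov}(\hat W_k,V_i)|\le C/n$. Summing squares over $i,k$ gives
$$\|\operatorname{Cov}(U,W)\|_{\rm HS}\le C. \tag{9}$$

**Last step: interpolation.** Put $d=|\Lambda|$. Let a subscript $v$ denote restriction to $v+\Lambda$. For $h$ as in Lemma 3, set
$$\Phi(s)=\mathbb Eh\big(U_v,\sqrt s\,W_v+\sqrt{1-s}\,N'_v\big).$$
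Apply (4) to $W_v$ and Gaussian integration by parts to $N'_v$. Writing a colon for the entrywise inner product of matrices,
$$\Phi'(s)=\frac1{2\sqrt s}\,\mathbb E\big[\nabla^2_{uw}h:\Gamma(U_v,W_v)\big]+\frac12\,\mathbb E\big[\nabla^2_{ww}h:(\Gamma(W_v,W_v)-\operatorname{Cov}W_v)\big].$$
Both Hessian blocks have Hilbert–Schmidt norm at most $\sqrt d$. By (8),
$$|\Phi(1)-\Phi(0)|\le C\sqrt d\,\Big(\frac d{\sqrt n}+\|\operatorname{Cov}(U_v,W_v)\|_{\rm HS}\Big).$$
Each pixel lies in $d$ of the $n$ windows. So by (9), the last norm has average at most $C\sqrt{d/n}$ over $v$. Apply Lemma 3, average over $v$, and divide by $d$. ∎

### A.2. Proof of Theorem 1

Put $V=(X,Y)$ and $\Omega=M_1(X,Y)-\kappa\check X$, so that
$$M_\beta(X,Y)=(1-\beta)X+\beta\kappa\check X+\beta\Omega. \tag{10}$$

**First step: smoothing the phase.** Let $\varphi_0(z,w)=|w|\operatorname{ph}(z)$ and $\varphi_\delta=\chi(|z|)\chi(|w|)\varphi_0$. Here $0\le\chi\le1$ is smooth, equals 1 on $[\delta,1/\delta]$, and has compact support in $(0,\infty)$. In this step, a quantity is *small* if its $\limsup$ in $L$ tends to zero as $\delta\to0$.

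We have
$$|\varphi_0-\varphi_\delta|\le\delta+|w|\,\mathbf 1\{|z|\notin[\delta,1/\delta]\text{ or }|w|>1/\delta\}.$$
Evaluate this at $\hat V_k$ or at $V_k^{\rm g}$, with $k$ uniform. By Lemma 2 and nondegeneracy, the event has small probability and $|w|^2$ is a.u.i. Hence $\langle\mathbb E|\varphi_0-\varphi_\delta|^2\rangle$ is small at both arguments.

Rotation symmetry in $z$ shows that $\mathbb E\varphi_\delta(V_k^{\rm g})=0$, and that $\mathbb E\nabla\varphi_\delta(V_k^{\rm g})$ is a map $(z,w)\mapsto b_kz$. The multiplier $b$ is real and even, and $|b_k|\le C_\delta$. Gaussian integration by parts gives
$$b_ka_X(k)=\mathbb E[\varphi_\delta(V^{\rm g}_k)\bar\zeta].$$
On the other hand, when $a_X(k)>0$,
$$\mathbb E[\varphi_0(V_k^{\rm g})\bar\zeta]=a_Y(k)\,\mathbb E|\zeta'|\,\mathbb E|\zeta|=\kappa\,a_Y(k).$$
Frequencies with $a_X=0$ are negligible, by nondegeneracy and a.u.i. So $\langle(ba_X-\kappa a_Y)^2\rangle$ is small, and hence so is $\|b*X-\kappa\check X\|_*$.

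Let $\Omega_\delta(V)$ have coefficients $\varphi_\delta(\hat V_k)-b_k\hat X_k$. We have shown that $\|\Omega-\Omega_\delta(V)\|_*$ is small. These coefficients are $C_\delta$-Lipschitz in $\hat V_k$, so Lemma 2 lets us compute their $L^2$ norms at $V_k^{\rm g}$, up to $o(1)$ in mean square over $k$. There they differ by a small amount from $a_Y(|\zeta'|\operatorname{ph}\zeta-\kappa\zeta)$, whose second moment is $(1-\kappa^2)a_Y^2$. Letting $\delta\to0$ gives
$$\big\langle(a_\Omega-\sqrt{1-\kappa^2}\,a_Y)^2\big\rangle\to0. \tag{11}$$

**Second step: localizing the images.** Fix $\delta$. Choose independent local images $V'=(X',Y')$ with $\limsup\|V-V'\|_*\le\eta$. Let $W$ be the image of Lemma 4 for $V'$ and $\varphi_\delta$. Then $\Omega_\delta(V')-W$ has coefficients
$$\mathbb E\varphi_\delta(\hat V'_k)+\Delta_k\hat V'_k,\qquad\Delta_k=\mathbb E\nabla\varphi_\delta(\hat V'_k)-\mathbb E\nabla\varphi_\delta(V_k^{\rm g}).$$
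Since $\varphi_\delta$ and $\nabla\varphi_\delta$ are Lipschitz, Lemma 2 gives
$$\limsup\big\langle|\mathbb E\varphi_\delta(\hat V_k')|^2+\|\Delta_k\|^2\big\rangle\le C_\delta\eta^2.$$
Also $\|\Delta_k\|\le C_\delta$, and
$$\langle\mathbb E|\Delta_k\hat V_k'|^2\rangle\le2\big\langle\|\Delta_k\|^2(a_X^2+a_Y^2)\big\rangle+C_\delta\|V-V'\|_*^2.$$
By a.u.i., the $\limsup$ of the right side tends to zero with $\eta$. Finally, $\Omega_\delta$ and the filter $b$ are $C_\delta$-Lipschitz.

Given $\varepsilon>0$, we can therefore choose first $\delta$ and then $\eta$ so that
$$\limsup\big(\|V-V'\|_*+\|\kappa\check X-b*X'\|_*+\|\Omega-W\|_*\big)\le\varepsilon. \tag{12}$$

**Last step: the Gaussian image.** Let $(N^\circ,N')$ be centered and jointly Gaussian, with the covariance of $(\Omega,W)$, and independent of everything else. Then $\|N^\circ-N'\|_*\le\|\Omega-W\|_*$, and the law of $N^\circ$ does not depend on $\varepsilon$.

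Apply Lemma 4 with $U=(X',Y',b*X')$, use (12), and let $\varepsilon\to0$. This gives
$$D_\Lambda\big((X,Y,\kappa\check X,\Omega),\,(X,Y,\kappa\check X,N^\circ)\big)\to0.$$
Since $W$ is centered, (12) implies $\|\mathbb E\Omega\|_*\to0$. So (11) also holds with $a_{N^\circ}$ in place of $a_\Omega$.

Set $\hat N_k=(a_Y/a_{N^\circ})\hat N_k^\circ$. Where $a_{N^\circ}=0$, use $a_Y$ times the coefficient of an independent white Gaussian image. Then $a_N=a_Y$ and $\|\sqrt{1-\kappa^2}N-N^\circ\|_*\to0$. The first claim follows from (10).

For textures, take $V'$ stationary on $G$. A translation multiplies $\hat V'_k$ by a unit complex number, and $\varphi_\delta$ commutes with this multiplication. So does $\psi_k$, because the law of $\hat V_k'$ is invariant under it. Hence $W$ is stationary, and $N'$ has the law of white noise filtered by $a_W$. By (1), (11) and (12), replacing $a_W$ by $\sqrt{1-\kappa^2}a_Y$ costs at most $\varepsilon+o(1)$ in $\|\cdot\|_*$. This proves the second claim. ∎

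### A.3. Proof of Theorem 2

Here $\check X=X$. By (10), it suffices to separate $(X,\Omega)$ from $(X,\sqrt{1-\kappa^2}N)$ on each window $\Lambda$ with $|\Lambda|\ge\delta n$.

**First step: a cubic statistic.** For $A\subset G$, define, using Wick products,
$$H^A_t=\frac1n\sum_{\substack{s_1,s_2,s_3\in A\\ s_1+s_2-s_3=t}}{:}X_{s_1}X_{s_2}X_{s_3}{:}\,.$$
If $z$ is the Fourier transform of $\mathbf 1_AX$, then
$$\hat H_k^A=z_k|z_k|^2-2(\mathbb E|z_k|^2)z_k-(\mathbb Ez_k^2)\bar z_k. \tag{13}$$
Thus $\mathbb E|H^A|^2\le Cn$. Also $\mathbb E[H^G_t\mid X|_\Lambda]=H_t^\Lambda$.

For $k\ne-k$, rotation symmetry shows that the projection of $\hat\Omega_k$ onto the third Wiener chaos of $X$ is a multiple of $\hat H^G_k$. The multiple is
$$\frac{\mathbb E|\zeta'|\cdot\mathbb E[|\zeta|(|\zeta|^2-2)]}{\mathbb E[|\zeta|^2(|\zeta|^2-2)^2]}=-\frac\pi{16}.$$
At most four frequencies have $k=-k$. Hence
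$$\mathbb E\sum_{t\in\Lambda}\Omega_tH_t^\Lambda=-\frac\pi{16}\sum_{t\in\Lambda}\mathbb E(H_t^\Lambda)^2+O(\sqrt n).$$

Wick monomials have nonnegative covariances and variance at least one. By Cauchy–Schwarz, the equation $s_1+s_2=s_3+t$ has at least $|\Lambda|^4/n$ solutions in $\Lambda$. Therefore the sum on the right is at least $\delta^4n$. With $\sqrt{1-\kappa^2}N$ in place of $\Omega$, the expectation on the left is zero.

**Last step: stability under coupling.** Take any coupling of the two restricted pairs, with cost $\varepsilon^2n$. Let $X,X'$ be their first components, and let $z,z'$ be the corresponding transforms. Both are Gaussian. By (13) and Cauchy–Schwarz,
$$\mathbb E|H^\Lambda(X)-H^\Lambda(X')|^2\le C\sum_k\mathbb E\big[|z_k-z_k'|(1+|z_k|+|z_k'|)^5\big]\le C\varepsilon n.$$
The two expectations in the first step thus differ by at most $C(\varepsilon+\sqrt\varepsilon)n$. For large $L$, this forces $\varepsilon\ge\delta^8/C$. ∎

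### A.4. Proof of Theorem 3

**First step: pooled encoders.** By Theorem 1, uniformly in $\beta$,
$$|\mathbb EF(M_\beta)-\mathbb EF(X^\circ_\beta)|\le CD_\Lambda(M_\beta,X_\beta^\circ)\to0.$$
It remains to prove concentration. Cauchy–Schwarz shows that $F$ is $Cn^{-1/2}$-Lipschitz.

By (12), $M_\beta$ is within $C\varepsilon+o(1)$ in $\|\cdot\|_*$ of $(1-\beta)X'+\beta\,b*X'+\beta W$. Under a suitable coupling, $X^\circ_\beta$ is equally close to the same expression with $N'$ in place of $W$. Both expressions are $C_\varepsilon$-Lipschitz functions of a standard Gaussian vector. For $N'$, this holds because the Poincaré inequality bounds $\|\operatorname{Cov}W\|_{\rm op}$.

Their images under $F$ therefore have variance at most $C_\varepsilon/n$. Letting $\varepsilon\to0$ shows that $F(M_\beta)$ and $F(X_\beta^\circ)$ concentrate in $L^1$ around their means, uniformly in $\beta$. Since $g$ is Lipschitz, the first claim follows.

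**Last step: textures.** Choose real even trigonometric polynomials $m,m'$ with $\int(a_Q-ma_P)^2\le\varepsilon^2$ and $\int(a_Q-m')^2\le\varepsilon^2$. Use $m$ in place of the filter defining $\check X$, and $m'$ in place of the noise filter, both on $G$ and on $\mathbb Z^2$.

By Lemma 1, this changes each field by at most $C\varepsilon+o(1)$ in root mean square per pixel. The new filters have finite range, so the two fields have the same law on all but $O(L)$ windows. The remaining windows have bounded second moments. Hence $\mathbb EF(X_\beta^\circ)\to\mathbb E_{P\star_\beta Q}F_0$. Concentration completes the proof, and $\beta=0$ gives $f(X)\to f(P)$. ∎

### A.5. Proof of Theorem 4

We regard textures as points of the Polish space of laws on $\mathbb R^{\mathbb Z^2}$. Taking limits of Fejér means gives a jointly measurable version of $a_P(\omega)$.

Countably many bounded Lipschitz cylinder functions determine a law. So there are countably many functions $\phi_j(P)=g_j(\mathbb E_PF_{0,j})$ whose expectations determine the distribution of a random texture. Here $g_j$ is bounded and Lipschitz, and $F_{0,j}$ is a vector of such cylinder functions.

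Any finite linear combination of the $\phi_j$, scaled to be bounded by $1/2$, is the first coordinate of a fixed CNN with head $(g,\sqrt{1-g^2})$.

**First step: invariant classes are Gaussian.** Suppose $(P,Q,\beta)$ is random, $\beta>0$, and $P\star_\beta Q$ has the same distribution as $P$. We claim that $P$ is almost surely Gaussian.

Build a stationary Markov chain $P^{(j+1)}=P^{(j)}\star_{\beta_j}Q_j$, drawing $(Q_j,\beta_j)$ from the conditional law given $P=P^{(j)}$. Let $r_j$ be the multiplier in (3) at step $j$, and put $m_J=r_0\cdots r_{J-1}$.

For almost every $\omega$, the variables $r_j(\omega)$ are identically distributed in $[\kappa,1)$. Fatou's lemma gives $\mathbb P(r_j(\omega)\to1)\le\mathbb P(r_0(\omega)>1-\varepsilon)$ for every $\varepsilon>0$, so this probability is zero. By Fubini's theorem, almost surely $m_J\to0$ almost everywhere.

For $u\in\ell^2(\mathbb Z^2)$, let $\chi_P(u)=\mathbb E\,e^{iu\cdot\tilde X}$ with $\tilde X\sim\tilde P$. Iterating (3) gives
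$$\chi_{P^{(J)}}(u)=\chi_{P^{(0)}}(m_J*u)\,e^{-(|u|^2-|m_J*u|^2)/2}.$$
Since $|\chi_P(u)-1|\le|u|^2/2$, it follows that
$$\big|\chi_{P^{(J)}}(u)-e^{-|u|^2/2}\big|\le|m_J*u|^2\to0\quad\text{almost surely}.$$
The law of the left side does not depend on $J$, so it is zero almost surely. Taking finitely supported rational $u$ shows that $\tilde P$, and hence $P$, is Gaussian.

**Second step: one encoder for all rules.** Fix the class in the theorem. Let $\Xi=(P_1,\dots,P_b,\beta)$ and $T_i=P_1\star_\beta P_i$. The measurable maps $\lambda(\Xi)$ into probability vectors on $\{2,\dots,b\}$ form a convex, weakly compact subset of $L^2$. Its image under
$$\lambda\mapsto\Big(\mathbb E\sum_i\lambda_i\,\phi_j(T_i)\Big)_{j\ge1}$$
is a compact convex subset of $\mathbb R^{\mathbb N}$.

By the first step, this set does not contain $(\mathbb E\phi_j(P_1))_j$. Continuous linear functionals on $\mathbb R^{\mathbb N}$ involve finitely many coordinates. Strict separation therefore gives a fixed CNN $f$, with first coordinate $f_1$, and $\delta'>0$ such that
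$$\mathbb E\sum_i\lambda_i\,f_1(T_i)\ge\mathbb Ef_1(P_1)+\delta'\quad\text{for every }\lambda. \tag{14}$$

**Last step: finite images.** Theorem 3 and dominated convergence give
$$\mathbb E\max_i\big|f(M_\beta(X^1,X^i))-f(T_i)\big|\to0,\qquad\mathbb E_{p_c}f\to\mathbb Ef(P_1).$$
For any rule at any size $L$, apply (14) to $\lambda_i=\mathbb P(I=i\mid\Xi)$. By Jensen's inequality,
$$\mathcal L_{\rm shift}(f)\ge\pi_c\big|\mathbb E[f(x^+)\mid c]-\mathbb E_{p_c}f\big|\ge\pi_c\delta'-o(1),$$
uniformly over rules.

For the converse, (2) and (3) give $P\star_1Q=Q$ when $P$ and $Q$ are Gaussian. So $f(x^+)-f(Q)\to0$ in $L^1$. Given the class, $Q\sim\Pi_c$ is independent of the anchor, and the shift tends to zero. ∎

### A.6. Proof of Theorem 5

Fix a class. For a given $P$, let $\nu_P$ be the distribution of $P\star_\beta Q$ with $Q\sim\Pi_c$ and $\beta$ independent. By Theorem 3,
$$\mathbb E[f(x^+)\mid x,c]-\int f\,d\nu_P\to0\quad\text{in }L^1,$$
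where $P$ is the texture of $x$. Using the functions $\phi_j$, we see that $\mathcal L^\circ_{\rm shift}(f)\to0$ for every fixed CNN exactly when $\nu_P$ is almost surely constant in each class.

Put $\Psi_P(u)=\chi_P(u)e^{|u|^2/2}$. This function is continuous, equals 1 at zero, and determines $\tilde P$. Equation (3) becomes
$$\Psi_{P\star_\beta Q}(u)=\Psi_P(r*u).$$

**Part 1.** If $\beta=1$, the output has amplitude $a_Q$, and its whitened law is given by $\Psi_P(\kappa\,\cdot)$. So $\nu_P$ determines $\tilde P$ and is determined by it. This holds for any fixed distribution of $Q$, which proves both claims.

**Part 2.** Point masses clearly suffice. Conversely, suppose that $\nu_P$ is almost surely constant and $\mathbb P(\beta<1)>0$.

For almost every $\omega$, the number $\mathbb E_{Q,\beta}\arctan a_+(\omega)$ is determined by $\nu_P$. By (2), it is strictly increasing in $a_P(\omega)$. Hence $a_P$ is almost surely constant in the class. Then $a_Q=a_P$, and $r=r(\beta)\in[\kappa,1]$ is a scalar.

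Take two textures $P,P'$ with this common amplitude and with $\nu_P=\nu_{P'}$. There is a coupling $(r,r')$ of two copies of $r(\beta)$ such that $\Psi_P(r\,\cdot)=\Psi_{P'}(r'\,\cdot)$ almost surely. There are two cases.

- If $r/r'$ is almost surely constant, it equals 1, because $\mathbb Er=\mathbb Er'$. So $\Psi_P=\Psi_{P'}$.
- Otherwise $\Psi_{P'}=\Psi_P(\lambda\,\cdot)$ for two distinct values of $\lambda>0$. Then $\Psi_P=\Psi_P(\mu\,\cdot)$ for some $\mu\in(0,1)$. Iteration and continuity give $\Psi_P\equiv1$, and hence $\Psi_{P'}\equiv1$.

In both cases $\tilde P=\tilde P'$. Since also $a_P=a_{P'}$, we conclude that $P=P'$. ∎
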